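# A Short Proof of Linear Convergence of ADMM on Solvable Convex Quadratic and Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Boley analyzed ADMM on a convex quadratic or linear program as a matrix recurrence. He found that the iterates may take constant steps far from a solution, and that they converge linearly, at a rate set by an eigenvalue, once the active constraints stop changing. We give a short proof of these results, assuming that an optimal solution exists. Global convergence and the spectral facts both follow from the parallelogram law. A comparison of two distances then shows that the error eventually contracts by a fixed factor at every pass, even if the active constraints never settle. No error bound, uniqueness or strict complementarity is needed for this contraction.

## 1 Introduction

We consider the alternating direction method of multipliers (ADMM), surveyed in [6], on the problem

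$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\tag{1}$$

with $Q$ symmetric positive semi-definite. The main result of Boley's report [4], stated in prose in its Section 4, describes the convergence through the eigenvalues of a matrix determined by the active constraints. The argument quotes global convergence from [6], proves three spectral lemmas, and examines the Jordan structure of an augmented matrix. The journal version [5, Theorem 6.4] obtains eventual linear convergence under uniqueness and strict complementarity. A related analysis for partly smooth functions appears in [9].

Linear convergence is now known without uniqueness or strict complementarity, by two routes. The first uses an error bound [8, 14], which rests on Hoffman's lemma or on results such as Robinson's theorem on polyhedral multifunctions [12]. The second is due to Lins [10, Theorem 4.2] and is the simplest earlier argument we know. It applies to any convergent orbit of a nonexpansive piecewise affine map in finite dimensions. Lins shows that all powers of the map are homogeneous near the limit and that the set of points attracted to the limit is closed. An open covering and a rescaling then give a contraction over some number $m$ of steps.

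We take local homogeneity and the use of compactness from Lins, but examine only one pass. The key observation is that the direction of the error stays at distance at least 1 from every unit direction along which there are other fixed points. This replaces the study of powers, the attracted set and the covering. It also gives $m=1$, an explicit neighborhood, and a factor independent of $b$, $c$ and the start. The observation is an elementary relative of the directional results for Fejér monotone sequences in [2]. Our contribution is the proof; linear convergence itself is not new.

To state the result, let $x_k,z_k,u_k$ be the vectors produced by pass $k$ of Algorithm 1 below, with parameter $\rho>0$. Put

$$s_k=z_k+u_k,\qquad w_k=z_k-u_k.$$

Let $F_k$ be the diagonal 0–1 matrix of *flags* marking the nonzero entries of $u_k$. Let the columns of $Z$ be an orthonormal basis of the nullspace of $A$, and define

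$$N=Z(I+Z^TQZ/\rho)^{-1}Z^T,\qquad G_F=(I-2F)(N-F),$$

with $N=0$ if the nullspace is trivial. Let $r_F$ be the largest modulus below 1 among the eigenvalues of $G_F$, or 0 if there is none.

**Theorem 1.** *Suppose (1) has an optimal solution. For any $\rho>0$ and any start, with passes numbered as in Section 2, the following hold.*

**(i) Global convergence.** *The pair $(z_k,u_k)$ has a limit $(z^*,u^*)$, and $z^*$ is optimal. Write $s^*=z^*+u^*$ and $w^*=z^*-u^*$. Both $\|s_k-s^*\|$ and $\|s_{k+1}-s_k\|$ are nonincreasing, and*

$$\sum_{k\ge1}\left(\|Ax_k-b\|^2+\|x_k-z_k\|^2+\|z_k-z_{k-1}\|^2\right)\le\|s_0-s^*\|^2.$$

**(ii) Linear convergence.** *Let $\delta$ be the smallest nonzero $|s^*_i|$, with $\delta=\infty$ if $s^*=0$. There is $q<1$, depending only on $A$ and $Q/\rho$, such that once $\|s_k-s^*\|\le\delta$,*

$$\|w_k-w^*\|=\|s_k-s^*\|\qquad\text{and}\qquad\|w_{k+1}-w^*\|\le q\,\|w_k-w^*\|.$$

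**(iii) The rate.** *If $F_k=F$ for all large $k$, then $\lim\|w_k-w^*\|^{1/k}$ exists, is zero or the modulus of an eigenvalue of $G_F$, and is at most $r_F$. If $s^*$ has no zero entry (strict complementarity), then the flags do become constant, and some start converges to $s^*$ at exactly the rate $r_F$.*

**(iv) Constant steps.** *For each flag matrix $F$ there is a vector $d_F$, and for each $\theta\in(r_F,1)$ a constant $\kappa$, such that whenever $F_k=\dots=F_{k+j+1}=F$,*

$$\|w_{k+j+1}-w_{k+j}-d_F\|\le\kappa\,\theta^j\,\|w_{k+1}-w_k\|.$$

*If $d_F\ne0$, the flags cannot stay equal to $F$ forever.*

Part (i) contains the summability theorem quoted in [4]. The spectral statements and the four situations of [4] are recovered in Section 4. That report also suggests informally that $w_k$ converges monotonically throughout and that the flags always settle. Section 5 shows that both suggestions can fail, which explains the qualifications in (ii) and (iii).

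Beyond elementary analysis and the Jordan form, we use only the KKT conditions for (1). Norms are 2-norms, and $|\cdot|$, $\max$ and $\min$ act entrywise on vectors.

## 2 The ADMM Iteration

> **Algorithm 1: One Pass in the Variables $z,u$**
>
> 1. Find $x$ such that $Ax=b$ and $(Q+\rho I)x+A^Tp=\rho(z-u)-c$ for some $p$.
> 2. Set $\hat z=\max\{0,x+u\}$.
> 3. Set $\hat u=u+x-\hat z=\min\{0,x+u\}$.
>
> The next pass uses $\hat z,\hat u$.

Every output satisfies $z\ge0$, $u\le0$ and $z^Tu=0$. We number the passes so that $(z_0,u_0)$ also has these properties. The zero start qualifies, and any other start qualifies after one pass.

**Lemma 2.** *Step 1 gives $x=N(z-u)+h$ for a constant vector $h$. The matrix $R=2N-I$ satisfies $\|R\|\le1$.*

**Proof:** Fix $x^\circ$ with $Ax^\circ=b$ and write $x=x^\circ+Zy$. A suitable $p$ exists exactly when $Z^T[(Q+\rho I)x-\rho(z-u)+c]=0$, that is, when

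$$(I+Z^TQZ/\rho)\,y=Z^T(z-u)+\text{constant}.$$

This gives the formula for $x$. By its definition, $N$ is symmetric with eigenvalues in $[0,1]$. ∎

Since they describe the same affine map, our $N$ and $h$ agree with those of [4].

## 3 An Auxiliary Variable that Converges Monotonically

The vector $s=z+u$ carries the whole state, because $w=|s|$, $z=\frac12(s+|s|)$ and $u=\frac12(s-|s|)$. Since $\hat s=x+u$, Lemma 2 reduces a pass to one line.

> **Algorithm 2: One Pass in the Variable $s$**
>
> $$\hat s=T(s):=\tfrac12\,(s+R|s|)+h.$$

This is the Douglas–Rachford form of ADMM [7, 11], written with the substitution used in the modulus method for complementarity problems [3]. Lemma 3 and the convergence argument after it are standard [1, Chapters 4–5]. We include them so that the proof is complete.

The parallelogram law gives, for real or complex vectors,

$$\left\|\tfrac12(a+a')\right\|^2+\left\|\tfrac12(a-a')\right\|^2\le\|a\|^2\qquad\text{whenever }\|a'\|\le\|a\|.\tag{2}$$

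**Lemma 3.** *The map $T$ is 1-Lipschitz and has a fixed point. For every fixed point $t$, the vector $\max\{0,t\}$ solves (1), and*

$$\|s_{k+1}-t\|^2+\|s_{k+1}-s_k\|^2\le\|s_k-t\|^2.\tag{3}$$

**Proof:** Apply (2) to $a=s-t$ and $a'=R(|s|-|t|)$, so that $\frac12(a+a')=T(s)-T(t)$. For arbitrary $s,t$ this gives the Lipschitz bound. For $s=s_k$ and $t=T(t)$ it gives (3).

Next, $T(s)-s=x-z$. So $s$ is fixed exactly when $Az=b$ and $Qz+c+A^Tp=-\rho u$ for some $p$. The KKT theorem [13, §28] says that a feasible $z$ solves (1) exactly when $Qz+c+A^Tp=\mu$ for some $p$ and some $\mu\ge0$ with $\mu^Tz=0$. The two conditions coincide under $\mu=-\rho u$, and (1) has a solution. ∎

**Proof of Theorem 1(i):** By (3), the iterates are bounded and their steps are square summable. Hence they have a cluster point $s^*$, which is fixed by continuity of $T$. By (3) again, $\|s_k-s^*\|$ is nonincreasing, so it tends to zero. The step lengths are nonincreasing because $T$ is 1-Lipschitz.

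For the sum, note that $Ax_k=b$, that $x_k-z_k=u_k-u_{k-1}$, and that

$$(z_k-z_{k-1})^T(u_k-u_{k-1})=-z_k^Tu_{k-1}-z_{k-1}^Tu_k\ge0.$$

Thus the $k$-th term is at most $\|s_k-s_{k-1}\|^2$. Now sum (3) with $t=s^*$. ∎

The next proof is the main step.

**Proof of Theorem 1(ii):**

1. *Near $s^*$ the step is homogeneous.* Put $\varphi(e)_i=\operatorname{sign}(s_i^*)\,e_i$ if $s^*_i\ne0$, and $\varphi(e)_i=|e_i|$ otherwise. For $\|e\|\le\delta$ we have $|s^*+e|=|s^*|+\varphi(e)$. Since $\|\varphi(e)\|=\|e\|$, the errors in $w$ and $s$ then have equal norms. Moreover,
$$(s^*+e)-T(s^*+e)=g(e):=\tfrac12\,(e-R\varphi(e)).$$
The map $g$ is continuous on $\mathbb R^n$, and $g(\varepsilon e)=\varepsilon g(e)$ for $\varepsilon\ge0$.

2. *Choice of $q$.* Let $V$ be the set of unit vectors where $g$ vanishes. Let $C$ be the set of unit vectors at distance at least 1 from every $v\in V$. Then $C$ is compact and disjoint from $V$, so $\|g\|\ge\gamma$ on $C$ for some $\gamma\in(0,1)$. The map $g$ depends only on $R$ and the sign pattern of $s^*$. There are finitely many patterns, so $\gamma$ can be chosen from $R$ alone. Put $q=\sqrt{1-\gamma^2}$.

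3. *The error points into $C$.* If $s_k=s^*$ there is nothing to prove, so write $s_k=s^*+\varepsilon y$ with $\|y\|=1$ and $0<\varepsilon\le\delta$. For any $v\in V$, the point $t=s^*+\varepsilon v$ is fixed. By (3), the limit $s^*$ is no farther from $t$ than $s_k$ is:
$$\varepsilon=\|s^*-t\|\le\|s_k-t\|=\varepsilon\,\|y-v\|.$$
Hence $y\in C$, and $\|s_{k+1}-s_k\|=\varepsilon\|g(y)\|\ge\gamma\varepsilon$. Now (3), with the fixed point $s^*$, gives $\|s_{k+1}-s^*\|\le q\varepsilon$. ∎

The original variables inherit the geometric decay. Indeed, $z_k-z^*$, $u_k-u^*$ and $x_{k+1}-z^*=N(w_k-w^*)$ all have norm at most $\|s_k-s^*\|$.

## 4 The Matrix Recurrence

Write $F=F_k$, $S=I-2F_k$ and $D=I-2F_{k+1}$. Then $s_k=Sw_k$ and $w_{k+1}=Ds_{k+1}$, so Algorithm 2 becomes the recurrence of [4]:

$$w_{k+1}=Gw_k+Dh,\qquad G=\tfrac12D(S+R)=D(N-F).\tag{4}$$

If the flags do not change, then $D=S$ and $G=G_F$.

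**Proof of Theorem 1(iii):** Suppose $F_k=F$ for $k\ge K$. Subtracting from (4) its limit gives $w_{K+j}-w^*=G_F^{\,j}y$, where $y=w_K-w^*$. We may assume $y\neq0$. Split $y$ along the generalized eigenspaces of $G_F$. By the Jordan form, $\|G_F^{\,j}y\|^{1/j}$ tends to the largest $|\lambda|$ for which $y$ has a nonzero component. Since $G_F^{\,j}y\to0$, every such $\lambda$ has $|\lambda|<1$. So the limit is at most $r_F$.

If $s^*$ has no zero entry, the flags are constant on the ball $\|s-s^*\|<\delta$, which the iterates enter and never leave. To attain a rate $r_F>0$, take an eigenvector for an eigenvalue of modulus $r_F$. Let $y\neq0$ be its real or imaginary part, scaled so that $\|y\|<\delta$. The start $s_0=s^*+(I-2F)y$ gives $w_k-w^*=G_F^{\,k}y$, with rate $r_F$. If $r_F=0$, take $s_0=s^*$. ∎

We have not yet needed to locate the eigenvalues. For the constant steps we do, and (2) supplies the conclusions of Lemmas 4 and 5 of [4] together.

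**Lemma 4.** *Let $D$ and $S$ be any diagonal matrices with diagonal entries $\pm1$, and let $G=\frac12D(S+R)$. Then $\|G\|\le1$. Every eigenvalue of $G$ of modulus 1 equals $\pm1$ and has only Jordan blocks of order one. If $D=S$, such an eigenvalue equals 1.*

**Proof:** For complex $v$, apply (2) to $a=DSv$ and $a'=DRv$:

$$\|Gv\|^2+\|DSv-Gv\|^2\le\|v\|^2.$$

So $\|G\|\le1$. The powers of $G$ are therefore bounded, which excludes larger Jordan blocks on the unit circle. If $Gv=\lambda v$ with $v\ne0$ and $|\lambda|=1$, the inequality forces $DSv=\lambda v$. Finally, $DS$ is diagonal with entries $\pm1$, and it is $I$ when $D=S$. ∎

**Proof of Theorem 1(iv):** Put $D=I-2F$ and $G=G_F$. By Lemma 4 and the Jordan form, $G^j$ tends to a projector $P$ onto the nullspace of $G-I$, with $PG=P$ and $\|G^j-P\|\le\kappa\theta^j$. Set $d_F=PDh$.

The step $\Delta_k=w_{k+1}-w_k=(G-I)w_k+Dh$ satisfies $P\Delta_k=d_F$. While the flags stay equal to $F$, we have $\Delta_{k+j}=G^j\Delta_k$, and so

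$$\Delta_{k+j}-d_F=(G^j-P)\Delta_k.$$

This is the stated bound. If the flags stay equal to $F$ forever, the steps tend to $d_F$, and (i) forces $d_F=0$. ∎

### Convergence properties

The four situations of [4] are phrased in terms of an augmented matrix $M$. For unchanged flags,

$$M=\begin{pmatrix}G&Dh\\0&1\end{pmatrix},\qquad M^j=\begin{pmatrix}G^j&\ j\,d_F+\sum_{i=0}^{j-1}(G^i-P)Dh\\0&1\end{pmatrix}.$$

Both $G^j$ and the sum converge with error $O(\theta^j)$, so the situations can be read off.

**(a)** If $P=0$, then $G$ has spectral radius below 1 and $d_F=0$. With the flags held fixed, (4) converges linearly to its only fixed point.

**(b)** If $d_F\ne0$, then $M^j$ grows exactly linearly, so the largest Jordan block of $M$ for the eigenvalue 1 has order two. The steps approach $d_F$ until the flags change, as they must.

**(c)** If $P\ne0$ and $d_F=0$, then $M^j$ converges, so the eigenvalue 1 has only blocks of order one. With the flags held fixed, (4) converges linearly, at rate at most $r_F$.

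**(d)** By Lemma 4, the only other possible eigenvalue of $G$ on the unit circle is $-1$. It can occur only on a pass that changes the flags.

## 5 Examples

Both examples use $\rho=1$.

**Constant steps followed by a spiral.** Minimize $8x_2$ subject to $x_1+x_2=b$ and $x\ge0$, where $b=8m-2$ and $m\ge2$ is an integer. Here

$$N=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad h=(b/2+4,\ b/2-4),\qquad s^*=(b,-8),\qquad\delta=8.$$

From $s_0=0$ we get $s_k=(b/2+4k,\ b/2-4k)$ for $1\le k\le m$. This is situation (b), with $F=0$ and $d_F=(4,-4)$, and it lasts arbitrarily long as $m$ grows.

At pass $m$ we have $\|s_m-s^*\|=\sqrt{50}<\delta$. From then on,

$$F=\operatorname{diag}(0,1),\qquad G_F=\tfrac12\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

Each further pass turns the error through $45^\circ$ and multiplies its length by $r_F=1/\sqrt2$.

At the transition,

$$w_{m-1}=(b-3,\,3),\qquad w_m=(b+1,\,1),\qquad w_{m+1}=(b+4,\,5).$$

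The distance to $w^*=(b,8)$ rises from $\sqrt{34}$ to $\sqrt{50}$, and the step length rises from $\sqrt{20}$ to 5. So $s$ cannot be replaced by $w$ in the monotonicity statements of Theorem 1(i).

**Flags that never settle.** Take no equality constraints, and let

$$R=\tfrac12\begin{pmatrix}0&1&1&-1\\1&0&0&0\\1&0&0&0\\-1&0&0&0\end{pmatrix},\qquad Q=2(I+R)^{-1}-I.$$

Then $2N-I=R$. Since $\|R\|=\sqrt3/2<1$, the matrix $Q$ is positive definite. Put $s^*=(1,-1,0,0)$ and $c=-Qz^*-u^*$. Then $s^*$ is a fixed point, and both the solution and its multiplier are unique.

For $s=s^*+(\alpha,\beta,\beta,-\beta)$ with $|\alpha|,|\beta|\le1$, direct substitution gives

$$T(s)=s^*+(\hat\alpha,\hat\beta,\hat\beta,-\hat\beta),\qquad\hat\alpha+i\hat\beta=\left(\tfrac12+\tfrac i4\right)(\alpha+i\beta).$$

From any such start with $0<\alpha^2+\beta^2\le1$, the number $\beta$ changes sign infinitely often, so the last two flags switch infinitely often. Uniqueness alone therefore does not make the flags settle. Theorem 1(ii) still applies, and here the error contracts by exactly $\sqrt5/4$ per pass.

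## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[2] H. H. Bauschke, M. Krishan Lal and X. Wang. Directional asymptotics of Fejér monotone sequences. arXiv:2106.15037, 2021.

[3] W. M. G. van Bokhoven. *Piecewise-Linear Modelling and Analysis*. Thesis, Eindhoven, 1981.

[4] D. Boley. Linear convergence of ADMM on a model problem. Technical Report 12-009, University of Minnesota, 2012.

[5] D. Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM J. Optim.* 23:2183–2207, 2013.

[6] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3:1–122, 2011.

[7] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* 55:293–318, 1992.

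[8] D. Han and X. Yuan. Local linear convergence of the alternating direction method of multipliers for quadratic programs. *SIAM J. Numer. Anal.* 51:3446–3457, 2013.

[9] J. Liang, J. Fadili and G. Peyré. Local convergence properties of Douglas–Rachford and ADMM. arXiv:1606.02116, 2016.

[10] B. Lins. Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098, 2022.

[11] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16:964–979, 1979.

[12] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Program. Study* 14:206–214, 1981.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] K. van Treek, J. F. Peña, J. C. Vera and L. F. Zuluaga. Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540, 2025.
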